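# On the Precision of Learned Expand-and-Sparsify Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify (EaS) layer computes $m$ linear functions of its input and lets the $k$ largest fire. Such layers are usually judged by how little they lose against a dense layer of equal width. We ask whether they can be more precise than the dense layer once the expansion is chosen for the target. We prove that (i) a dense binary code of width $m$ has error $\Omega(1/m)$ on every nonconstant smooth target, whatever the readout, and so does binary local winner-take-all; (ii) a binary top-$k$ code with a linear readout and any fixed fraction $k/m\le 1/3$ of active units has error $O(m^{-1}2^{-\sqrt{\log m}/d^2})$ on every smooth target on $\mathbb S^{d-1}$; and (iii) on smooth non-affine functions of one variable, value-passing top-$k$ beats every ReLU layer of equal width by an unbounded factor. Thus a wide binary code with a tenth of its units active can be arbitrarily more precise than the best dense one, and the gain depends on which units compete.

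## 1 Introduction

An EaS layer expands an input $x\in\mathbb R^d$ to $Mx\in\mathbb R^m$, keeps the $k$ largest coordinates, and applies a linear readout. Its approximation theory was developed for random $M$ and $k/m\to0$ (Dasgupta and Tosh, 2020).

Asghari, Ram and Sinha (2026) instead learn $M$, fix $k/m\le0.1$, and compare with dense layers. Two of their observations motivate this paper. At the largest widths, binary top-$k$ codes score higher than binary dense codes. Also, local winner-take-all (LWTA), where units compete within fixed blocks, performs about as well as top-$k$. Experiments cannot tell whether these facts come from training or from what the layers can represent.

**The question.** *At equal width, can a top-$k$ layer approximate a smooth target better than every dense layer, and can LWTA do the same?* There are reasons to expect a negative answer. The sparse layer has no extra parameters and fewer codewords, and no amount of smoothness takes a dense binary layer past the rate $1/m$.

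**Approach.** Along a line in input space, a dense binary unit switches at most once. A top-$k$ unit can switch repeatedly, because its competitors move its threshold. The planar $k$-set problem shows that the total number of switches can be superlinear in $m$. For approximation, the switches must also be spread over the whole domain, and a single readout vector must turn each one into the right increment. We construct a layer with both properties, which we call a *ruler*. We then combine many rulers in one layer to handle general targets.

**Findings** (Table 1).

- **Dense and LWTA binary codes cannot pass the rate $1/m$,** even with a nonlinear readout (Section 3.1).
- **Top-$k$ passes it on a line,** by a factor of order $2^{\sqrt{2\log m}}/\log m$. A gain is already present at width 32 (Section 3.2).
- **Top-$k$ passes it on every smooth target in every dimension,** at a fixed or slowly vanishing active fraction (Section 3.3).
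- **The advantage carries over to ReLU** for functions of one variable (Section 4).

| layer | domain | best error on a fixed smooth target |
|---|---|---|
| binary dense or LWTA, any readout | $\mathbb S^{d-1}$ | $\Omega(m^{-1})$ |
| binary top-$k$, linear readout | $\mathbb S^{d-1}$ | $O(m^{-1}2^{-\sqrt{\log m}/d^2})$ |
| ReLU or value-passing LWTA | $[0,1]$ | $\Omega(m^{-2})$ |
| value-passing top-$k$ | $[0,1]$ | $O(m^{-2}2^{-\sqrt{2\log m}}\log m)$ |

*Table 1: Results at a fixed fraction $k/m\le1/3$. The two lower bounds exclude constant and affine targets, respectively.*

**Scope.** We study the best achievable error over $M$ and the readout, and do not analyze training. Related work is in Appendix A, and the proofs are in Appendices B to D.

## 2 Problem Setup

**The model.** A layer computes $g(x)=w\cdot\sigma(Mx)$, with $M\in\mathbb R^{m\times d}$ and $w\in\mathbb R^m$ both free. Inputs lie on the unit sphere $\mathbb S^{d-1}$, $d\ge2$. We also use layers on a cube $[0,1]^n$. There the input is $(x,1)$, so the pre-activations are affine in $x$.

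**Activations.** Top-$k$ selects the $k$ largest pre-activations. LWTA partitions the units into blocks, of any sizes, and selects the largest in each. Ties go to the lower index. The *binary* form of either scheme outputs the indicator of the selected units, and the *value-passing* form outputs their pre-activations. The dense binary code is the indicator of the positive pre-activations.

**Errors.** All errors on the sphere are in $L^2$ of the uniform probability measure. Let $E_{\rm top}(f;m,k)$ be the infimum of $\|f-g\|$ over binary top-$k$ layers of width $m$. Define $E_{\rm dense}(f;m)$ and $E_{\rm lwta}(f;m)$ likewise, but give these two baselines more freedom. Their units may have biases, and their readout may be *any function of the binary code*.

**Notation.** Logarithms are in base 2, and
$$\Gamma(k)=\frac{2^{\sqrt{2\log k}}}{\log (2k)}.$$
The norm $\|f\|_{C^r}$ is the supremum of the absolute partial derivatives of order at most $r$. For $f$ on the sphere, we apply this to $f(x/\|x\|)$ on $\{\|x\|\ge1\}$. We write $\kappa(m,k)$ for the largest number of $k$-sets of $m$ points in the plane, that is, of $k$-element subsets cut off by a line.

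## 3 Main Results

### 3.1 Dense and local winner-take-all codes cannot pass the rate $1/m$

A binary code cannot resolve a target more finely than the code itself changes. This standard observation gives our baselines.

**Theorem 3.1.** *For every nonconstant $f\in C^1(\mathbb S^{d-1})$ there is $c>0$ such that, for all $1\le k<m$,*
$$E_{\rm dense}(f;m)\ge\frac cm,\qquad E_{\rm lwta}(f;m)\ge\frac cm,\qquad E_{\rm top}(f;m,k)\ge\frac{c}{\kappa(m,k)}.$$

Since the readout is arbitrary, the first bound covers networks of any depth built on a dense binary layer of width $m$. The third bound leaves room for a gain. It also caps the gain over the rate $1/m$, because $\kappa(m,k)=O(mk^{1/3})$ (Dey, 1998).

> **Takeaway.** Learning, smoothness and a stronger readout all leave dense and LWTA binary codes with error at least of order $1/m$.

### 3.2 On a line, top-$k$ resolves more levels than it has units

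**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For all $f\in C^2[0,1]$ and $m\ge2k\ge2$, some binary top-$k$ layer $g$ of width $m$ satisfies*
$$|f(t)-g(t)|\le\frac{C\|f\|_{C^2}}{k\,\Gamma(k)}$$
*for all but finitely many $t\in[0,1]$.*

**An example.** On $[0,40]$, draw the curve $\tau(t)=3\operatorname{dist}(t,40\mathbb Z)+\operatorname{dist}(t,2\mathbb Z)$. Take the following 32 lines as pre-activations, with $j=0,\dots,9$.

| lines | number | readout weight |
|---|---|---|
| slope $9$, meeting the curve at $t=2j+\frac12$ | 10 | $4$ |
| $3t+\frac12$ | 1 | $2$ |
| slope $0$, meeting the curve at $t=2j+\frac32$ | 10 | $0$ |
| $3(40-t)+\frac12$ | 1 | $-2$ |
| slope $-9$, meeting the curve at $t=20+2j+\frac32$ | 10 | $-4$ |

At each of the 40 half-integers, one line passes above the curve and a line from the next row passes below it. There are no other crossings. So 22 lines always lie above the curve, and their total weight rises by 2 at every half-integer.

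Negating the lines and the weights gives a top-10 layer of width 32 whose output is a uniform staircase with 41 levels. A dense binary or binary LWTA layer of that width takes at most 33 values on a line. The general construction uses $r$ scales where this example uses two.

> **Takeaway.** A top-$k$ layer can reuse its units so that a linear readout climbs a uniform staircase with superlinearly many steps.

### 3.3 Binary top-$k$ beats the dense code on every smooth target

The one-variable result does not extend by simply summing ridge functions. All units share one threshold, so two rulers in different directions would interfere.

We therefore split the target in two. A coarse piecewise affine part needs only one ruler on each piece. The remainder is a sum of ridge functions with small slopes. It can be approximated cheaply by pairs of units that do not disturb the threshold.

**Theorem 3.3.** *For every $d\ge2$ there is $C_d$ such that, for all $f\in C^{2d+1}(\mathbb S^{d-1})$ and $m\ge3k\ge3$,*
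$$E_{\rm top}(f;m,k)\le C_d\,\|f\|_{C^{2d+1}}\;\frac{2^{-\sqrt{\log k}/d^2}}{k}.$$

Combining this with Theorem 3.1 answers our question.

**Corollary 3.4.** *Let $f\in C^{2d+1}(\mathbb S^{d-1})$ be nonconstant, and let $k=\lfloor sm\rfloor$ with $0<s\le1/3$ fixed. As $m\to\infty$,*
$$\frac{E_{\rm top}(f;m,k)}{\min\{E_{\rm dense}(f;m),\,E_{\rm lwta}(f;m)\}}=O\big(2^{-\sqrt{\log m}/d^2}\big).$$
*The ratio also tends to zero for the vanishing fraction $s=2^{-\sqrt{\log m}/(2d^2)}$.*

*Proof.* The ratio is $O\big((m/k)\,2^{-\sqrt{\log k}/d^2}\big)$. In both cases $\sqrt{\log k}=\sqrt{\log m}-O(1)$. ∎

**Remark 3.5.** Some restriction on $k/m$ is necessary. At $k=m/2$ the codes of $x$ and $-x$ are complementary, apart from ties. Then $g(x)+g(-x)$ is constant.

**Remark 3.6.** Our rows have unequal norms, whereas the tabular experiments of Asghari et al. normalize them. One spare coordinate removes the difference. Append a zero to every input, shrink $M$, and use the new column to bring each row to unit norm. On the circle without this coordinate, unit rows cannot pass the rate $1/m$, since each unit is then active on a single arc.

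> **Takeaway.** On every nonconstant smooth target, a binary top-$k$ layer with 10% of its units active beats all dense and LWTA binary layers of the same width, by a factor that grows without bound.

## 4 The advantage carries over to ReLU in one variable

If the active units pass their values and share a readout weight, each exchange produces a kink in place of a jump. A ruler then gives a piecewise linear function with superlinearly many evenly spaced knots.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all $f\in C^3[0,1]$ and $m\ge2k\ge2$, some value-passing top-$k$ layer $g$ of width $m$ satisfies*
$$\|f-g\|_{L^\infty}\le\frac{C\|f\|_{C^3}}{k^2\,\Gamma(k)}.$$
*If $f$ is not affine, there is $c>0$ such that every ReLU or value-passing LWTA layer of width $m$ has $L^\infty$ error at least $c/m^2$.*

Composing with an affine map gives the same upper bound for targets $f(u\cdot x+b)$ on a cube of any dimension.

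> **Takeaway.** In one variable, value-passing top-$k$ at a fixed active fraction passes the rate $m^{-2}$ at which ReLU layers stop.

## 5 Concluding Remarks

We asked whether a sparse layer can be more precise than a dense layer of equal width. For binary codes it can, on every nonconstant smooth target and in every dimension. LWTA can have the same sparsity and still cannot pass the dense rate. The gain therefore comes from letting several winners share one threshold, and learning the rows does not make the two sparsification schemes equivalent.

**Limitations.** *Training.* Our layers use finely tuned rows. We do not show that gradient descent finds them, or that they explain the empirical lead of binary top-$k$. *Size of the gain.* The factor in Theorem 3.3 grows very slowly, and it does not match the cap in Theorem 3.1. *Norm.* Theorem 3.3 is an $L^2$ bound, and the error may be large in arbitrarily thin slabs where rulers meet. *Outputs.* We treat scalar targets. Whether Theorem 4.1 extends to all smooth functions of several variables remains open.

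## A Related work

**Expand-and-sparsify representations.** For uniformly random rows and $k\gtrsim d\log m$, Dasgupta and Tosh (2020, Theorem 3) approximate Lipschitz targets uniformly to order $(k/m)^{1/(d-1)}$. Asghari et al. (2026) derive a risk bound from this and note that it does not vanish at fixed $k/m$. Their comparisons of learned layers are empirical.

**Rates for dense layers.** Siegel and Xu (2020) obtain the rates $m^{-1}\log m$ for Heaviside layers and $m^{-2}\log m$ for ReLU layers on sufficiently smooth targets. They also show that these exponents cannot be improved. Our treatment of the remainder in Lemma C.1 follows their strategy of approximating each Fourier mode by a spline. Counting pieces along a line, as in Theorem 3.1, is standard; see Kong et al. (2025) for deep Heaviside networks.

**Competition between units.** LWTA layers were proposed by Srivastava et al. (2013). Maass (2000) shows that a $k$-winner-take-all gate can simulate threshold circuits, and Lemma C.2(b) is an elementary simulation of this kind. Xiao et al. (2019) study the discontinuities of random top-$k$ layers. Su et al. (2026) count the regions created by top-$k$ routing. Region counts alone do not give an approximation rate for a prescribed target.

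**Planar $k$-sets.** Erdős et al. (1973) found superlinearly many halving lines. Tóth (2001) obtained $m2^{\Omega(\sqrt{\log m})}$, and Nivasch (2008) sharpened this to $\Omega(m2^{\sqrt{2\log m}}/\sqrt{\log m})$. A recent preprint improves Dey's exponent $4/3$ for halving lines (OpenAI, 2026).

We take from Tóth and Nivasch the idea of doubling the number of exchanges at each scale, and the subdivision sizes $2^i$. Their recursions, and that of Kovács and Tóth (2017), place new exchanges in tiny neighborhoods of old ones. Lemma B.1 adds exactly equal spacing and a readout that gains the same amount at each exchange. It loses only a factor $\sqrt{\log m}$ against Nivasch's count, and we claim no new bound on $k$-sets. Our threshold curve is a sum of triangle waves, a device that Yarotsky (2017) uses with deep networks.

## B Approximation in one variable

Fix a continuous piecewise linear *curve* $\tau$ on an interval. Take a finite family of weighted lines, each meeting the curve at finitely many points. A line *enters* when it passes from below the curve to above it, and *leaves* in the opposite case.

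The family is *balanced* if the number of lines above the curve is constant away from the meeting points. In a balanced family, the lines above the curve are exactly the winners of a top-$k$ layer. The binary output is the sum of their weights. The value-passing output is the weighted sum of their values.

Call a line *steep* if its absolute slope exceeds that of the curve everywhere. A steep line through a point of the curve meets it nowhere else. We use three operations.

1. **Cancelling a crossing.** Where a line crosses the curve, add a steep line of the same weight that crosses at the same point in the opposite direction. Together the two crossings change neither the count nor the binary output. They leave at most a kink in the value-passing output.
2. **Inserting a jump or kink.** Add two steep lines of opposite slopes through one point of the curve. Exactly one is above the curve on each side. Their weights can produce any jump in the binary output. With equal weights, they can produce any kink in the value-passing output.
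3. **Padding.** Two lines lying above the whole curve can add any constant to the binary output, or any affine function to the value-passing output. Zero-weight lines above and below the curve turn a balanced family of at most $k$ lines into a top-$k$ layer of any width $m\ge2k$.

### Proof of Theorem 3.2 and of the upper bound in Theorem 4.1

Normalize the norm of $f$ to 1. Take the ruler of Lemma B.1 below, with $\beta=3$ in the binary case and $\beta=2$ in the value-passing case. Let $r$, $N$ and $\rho$ be as in that lemma, and let $K\ge4^r$ be an integer.

*Joining rulers.* Translate $K$ copies to the blocks $[pN,(p+1)N]$, $0\le p<K$. Let $F$ be continuous with slope $p\Lambda$ on block $p$, and let $F_p$ be its affine piece there. Add $F_p$ to the curve and to the lines of copy $p$. The curves then join continuously.

Take $\Lambda$ larger than twice every absolute slope in the ruler. A line of copy $p$ minus the joined curve is then strictly monotone on each side of block $p$. So each line acquires at most two more stray crossings.

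In the binary case, multiply the weights of copy $p$ by a real number $c_p$. In the value-passing case, give every line of copy $p$ the weight $c_p$. Each designated exchange now produces a jump, respectively a kink, of size $2c_p$.

Cancel all stray crossings by operation 1. In the value-passing case, remove the kinks they leave by operation 2. The resulting family is balanced and has $O(\rho KN)$ lines.

Rescale the domain to $[0,1]$ and divide it into $KN$ equal cells. With operation 3, we can now realize any step function whose jumps lie at the cell midpoints and are equal within each block. In the value-passing case, we can realize any continuous piecewise linear function whose kinks have this form.

*Binary case.* Let $f_1$ interpolate $f$ linearly on the $K$ blocks, so that $|f_1'|\le1$ and $|(f-f_1)'|\le1/K$. Evaluating $f_1$ at the nearest cell endpoint gives a step function of the required form, with error at most $1/(2KN)$. The remainder $f-f_1$ is within $1/(2KN)$ of a step function with $N$ jumps, which we add by operation 2.

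*Value-passing case.* Choose $f_1\in C^1$ so that, on each block, $f_1''$ equals the value of $f''$ at the left endpoint. Then $|f_1''|\le1$ and $|(f-f_1)''|\le1/K$.

The tangents to $f_1$ at the two ends of a cell agree at its midpoint. So these tangents form a piecewise linear function of the required form, with error at most $(KN)^{-2}/8$. Interpolating $f-f_1$ on $\lceil\sqrt K\rceil N$ equal intervals also has error at most $(KN)^{-2}/8$. We add this interpolant by operations 2 and 3.

*Parameters.* Since $\rho\ge2^{-r}\ge K^{-1/2}$, both cases use at most $C_1\rho KN$ lines, for an absolute constant $C_1$. Let $r$ be the largest positive integer with $C_1\rho4^rN\le k$. If there is none, then $k$ is bounded and $g=0$ suffices.

Put $K=\lfloor k/(C_1\rho N)\rfloor\ge4^r$ and pad the family to a top-$k$ layer. Then $1/(KN)\le2C_1\rho/k$.

- For $\beta=3$ we have $\log N=r(r+1)/2$, so $r=\sqrt{2\log k}+O(1)$. Hence $\rho=r^22^{-r}=O(1/\Gamma(k))$.
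- For $\beta=2$ we have $\log N=2r(r+1)$, so $2r=\sqrt{2\log k}+O(1)$. Hence $\rho^2=r^24^{-r}=O(1/\Gamma(k))$.

These give the two bounds. ∎

**Lemma B.1 (Ruler).** *Let $r\ge1$ and $\beta\in\{2,3\}$. Put $a_i=2^i$ if $\beta=3$ and $a_i=16^i$ if $\beta=2$. Let $N=a_1\cdots a_r$ and $\rho=r^{\beta-1}2^{-r}$. There are a curve $\tau$ on $[0,N]$ with $\tau(0)=\tau(N)=0$ and a family of weighted lines, each meeting $\tau$ finitely often, such that:*

*(a) At each half-integer in $(0,N)$, one designated line enters and one leaves. The weight of the first exceeds that of the second by 2. If $\beta=2$, so does its slope.*

*(b) Call all other crossings stray. The number of lines plus the number of stray crossings is at most $3\rho N$.*

*Proof.* **The curve.** Set $\Delta_r=1$, $\Delta_{i-1}=a_i\Delta_i$ and $h_i=\beta^{r-i}$. Note that
$$\sum_{l>i}h_l<\frac{h_i}{\beta-1}\le h_i.\tag{1}$$
Define
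$$T_i(t)=\operatorname{dist}(t,2\Delta_i\mathbb Z),\qquad e_i(t)=T_i'(t)\in\{\pm1\},\qquad \tau=\sum_{i=1}^rh_iT_i.$$
All $a_i$ are even, so $T_l$ vanishes at multiples of $\Delta_i$ when $l>i$. In particular, $\tau(0)=\tau(N)=0$.

An *$i$-interval* is an interval $[p\Delta_i,(p+1)\Delta_i]\subset[0,N]$ with $p$ an integer. Its *word* is $(e_1,\dots,e_i)$, which is constant in its interior. For a word $u$ of length $j$, put
$$q(u)=\sum_{l\le j}u_lh_l,\qquad w(u)=\sum_{l\le j}u_l2^{r-l}.$$
On a unit interval with word $e$, the curve has slope $q(e)$.

**The lines.** Let $t$ be the midpoint of a unit interval with word $e$. We designate two lines through $(t,\tau(t))$.

- Write $e=(u,-,+,\dots,+)$ and take the line of slope $q(u)$ and weight $w(u)=w(e)+1$. By (1), $q(u)>q(e)$, so this line enters.
- Write $e=(u,+,-,\dots,-)$ and take the line of slope $q(u)$ and weight $w(u)=w(e)-1$. By (1), $q(u)<q(e)$, so this line leaves.

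The prefix $u$ and the final run of signs may be empty. We call $u$ the *type* of the line. Lines of the same type that coincide count as one line.

If $e$ consists of plus signs only, the first rule does not apply, and we use a steep line of slope $\beta^r$ and weight $2^r$. If $e$ consists of minus signs only, we replace the second rule by a steep line of slope $-\beta^r$ and weight $-2^r$. There are $2\cdot2^{-r}N$ steep lines, and none has a stray crossing. For $\beta=2$, slopes equal weights. This proves (a).

**Reuse.** Fix a type $u$ of length $i-1$, where $1\le i\le r$, and let $\gamma(t)=\tau(t)-q(u)t$. A line of type $u$ meets the curve on a level set of $\gamma$. On an $(i-1)$-interval $I$ with word $u$,
$$\gamma=c_I+S_i,\qquad S_i=\sum_{l\ge i}h_lT_l,$$
where $c_I$ is a constant. The function $S_i$ is even and $2\Delta_i$-periodic. By (1), it increases strictly on $[0,\Delta_i]$, from $0$ to $h_i\Delta_i$. Hence $S_i(t)=S_i(t')$ exactly when $t'\equiv\pm t \pmod{2\Delta_i}$.

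Let $H_i$ be the set of half-integers at which $e_l=-e_i$ for all $l>i$. Lines of type $u$ are designated in $I$ exactly at the points of $H_i\cap I$. The set $H_i$ is invariant under $t\mapsto-t$ and $t\mapsto t+2\Delta_i$, and it has $2^{i-r}\Delta_i$ points in $[0,\Delta_i]$.

So $I$ contributes $2^{i-r}\Delta_i$ distinct lines of type $u$, and all their meetings with the curve inside $I$ are designated. Summing over all $(i-1)$-intervals, the number of lines whose type has length $i-1$ is at most
$$\frac N{\Delta_{i-1}}\,2^{i-r}\Delta_i=\frac{2^i}{a_i}\,2^{-r}N.\tag{2}$$

Now let $I'$ be another $(i-1)$-interval with word $u$, so that $i\ge2$. Evaluating $\gamma$ at left endpoints shows that $c_I$ and $c_{I'}$ are integer multiples of $h_{i-1}\Delta_{i-1}$. This number exceeds $\max S_i$. So if a line from $I$ meets the curve in $I'$, then $c_I=c_{I'}$, and that meeting is designated too.

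**Stray crossings.** Fix a line of type $u$. For $j\le i-1$, call a $j$-interval *matching* if its word is a prefix of $u$. We have shown that the line has no stray meeting in a matching $(i-1)$-interval. Every stray meeting therefore lies, for some $1\le j\le i-1$, in a nonmatching $j$-interval inside a matching $(j-1)$-interval $J$.

The $j$-intervals in $J$ alternate between matching and nonmatching. Within $J$, shifting $t$ by $2\Delta_j$ changes $\gamma$ by a constant of absolute value $2\Delta_j\delta_j$, where
$$\delta_j=\Big|\sum_{l=j}^{i-1}u_lh_l\Big|>0.$$
So the ranges of $\gamma$ on the $j$-intervals of either kind are translates of one another, spaced $2\Delta_j\delta_j$ apart. Using (1), we obtain two counts.

- On a matching $j$-interval, $|\gamma'|\le2\sum_{l>j}h_l<2h_j/(\beta-1)$. The line therefore meets the curve in fewer than $1+h_j/((\beta-1)\delta_j)$ such intervals of $J$.
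- On a nonmatching one, $|\gamma'+2u_jh_j|<2h_j$. Thus $\gamma$ is strictly monotone and $|\gamma'|<4h_j$. The line meets the curve in fewer than $1+2h_j/\delta_j$ such intervals of $J$, once in each.

Suppose $\beta=3$. Then $\delta_j>h_j/2$, so the two counts are at most 1 and 4. By induction, the line meets the curve in at most one matching interval of each level. It has at most $4(i-1)$ stray crossings.

Suppose $\beta=2$. Put $y_j=\delta_j/(2h_j)\in(0,1)$ for $j<i$, and $y_i=0$. Both counts are at most $2/y_j$. Since $y_{j+1}=|2y_j-1|$,
$$1-y_{j+1}=2\min(y_j,1-y_j)\le4y_j(1-y_j).$$
Multiplying these inequalities gives $\prod_{j<i}y_j^{-1}\le4^{i-1}$. The number of stray crossings is therefore at most
$$\sum_{j<i}\ \prod_{l\le j}\frac2{y_l}\le\sum_{j<i}2^j4^{i-1}\le8^i-1.$$

Finally, combine these bounds with (2) and add the steep lines. The total in (b) is at most $2^{-r}N\big(2+\sum_{i\le r}(4i-3)\big)$ for $\beta=3$, and at most $2^{-r}N(2+r)$ for $\beta=2$. Both are at most $3\rho N$. ∎

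## C Approximation on the sphere

In this appendix $n=d-1$, and constants depend only on $d$. On a cube or on the sphere, let $\mathcal T(m,k)$ be the $L^2$ closure of the set of binary top-$k$ layers of width $m$. This set is closed under scaling. It is also closed under adding constants, since exactly $k$ units fire.

### Proof of Theorem 3.3

Normalize $\|f\|_{C^{2d+1}}=1$. We may assume $k\ge4d$, since otherwise $g=0$ suffices. Put $k'=\lfloor k/(4d)\rfloor$ and $m'=m-2(k-k')$. Then $m'\ge k\ge4dk'$.

Apply Lemma C.1, after rescaling, to $f(x/\|x\|)$ on each of the $2d$ faces of $[-1,1]^d$. Each face gets a top-$k'$ layer of width $2k'$ with error $O(2^{-\sqrt{\log k}/d^2}/k)$. Pad one of these layers with units that are never active on its face, so that the widths sum to $m'$.

On the face $x_j=\pm1$, replace the constant term $b$ of every pre-activation by $\pm bx_j$. The pre-activations become linear, and their order is constant along rays. The cone over this face is the region where $\pm x_j$ is the largest of the $2d$ signed coordinates.

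Lemma C.2(a) joins these layers into an element of $\mathcal T(m',k')$. Its error has the same order, because the uniform measure projects to a bounded density on each face. Lemma C.2(b), with $k-k'$ zero weights, places this function in $\mathcal T(m,k)$. ∎

**Lemma C.1 (Cube).** *Let $f:\mathbb R^n\to\mathbb R$ satisfy $\|f\|_{C^{2n+3}}\le1$. Then the distance in $L^2([0,1]^n)$ from $f$ to $\mathcal T(2k,k)$ is at most $C\,2^{-\sqrt{\log k}/d^2}/k$.*

*Proof.* We may assume $k$ is large. Put $L=\sqrt{\log k}$ and $K=\lceil2^{L/d^2}\rceil$.

*Splitting the target.* Multiply $f$ by a smooth cutoff that equals 1 on the cube and is supported in $(-\pi,\pi)^n$. The Fourier series of the product gives, on the cube,
$$f(x)=A_0+\sum_{\omega\in\mathbb Z^n\setminus\{0\}}\phi_\omega(\omega\cdot x),\qquad\phi_\omega(t)=A_\omega\cos(t+\theta_\omega),\qquad|A_\omega|\le C|\omega|^{-2n-3}.$$
Here $|\omega|$ is the $\ell_1$ norm, so $\omega\cdot x$ ranges over an interval $I_\omega$ of length $|\omega|$.

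For $|\omega|\le K$, let $\chi_\omega$ interpolate $\phi_\omega$ linearly on $K$ equal parts of $I_\omega$. For $|\omega|>K$, let $\chi_\omega=0$. In both cases $\psi_\omega=\phi_\omega-\chi_\omega$ satisfies
$$|\psi_\omega'|\le|A_\omega|\,|\omega|/K.$$

*The remainder.* Let $D_\omega=\lfloor\alpha k|\omega|^{-n-1/2}\rfloor$, with the constant $\alpha>0$ small enough that $D=\sum_\omega D_\omega\le k/2$. Divide $I_\omega$ into $D_\omega+1$ equal parts, and replace $\psi_\omega$ on each part by its value at the midpoint. The uniform error is at most
$$\frac{|A_\omega|\,|\omega|^2}{K(D_\omega+1)}\le\frac{C|\omega|^{-n-1/2}}{kK}.$$
These errors are summable. So are the constants obtained when $D_\omega=0$, since $|\psi_\omega|\le2|A_\omega|$. Hence $\sum_\omega\psi_\omega(\omega\cdot x)$ is within $C/(kK)$ of a constant plus a dense binary layer with $D$ units and a linear readout.

*The piecewise affine part.* The function $\chi(x)=\sum_\omega\chi_\omega(\omega\cdot x)$ has gradient at most $\sum_\omega|A_\omega||\omega|\le C$. It is affine on each cell of an arrangement of $O(K^{n+1})$ hyperplanes $\{\lambda_h=0\}$. The number $J$ of cells in the cube is $O(K^{n(n+1)})$. Since $n(n+1)+1\le d^2$,
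$$JK\le C\,2^L.$$
Put $p=\lfloor k/(4J)\rfloor$. Then $\log p=L^2-O(L)$, so $\Gamma(p)\ge2^L$ for large $k$.

On a cell $P$, write $\chi=c+c'\ell$, where $|c'|\le C$ and $\ell$ is a nonconstant affine map of the cube into $[0,1]$. Apply Theorem 3.2 to the target $t\mapsto t$ and compose with $\ell$. This gives $g_P\in\mathcal T(2p,p)$ such that, almost everywhere on $P$,
$$|\chi-g_P|\le\frac C{p\,\Gamma(p)}\le\frac{CJ}{k2^L}\le\frac C{kK}.$$

*Assembly.* Let $F_P$ be the affine function that agrees with $\sum_h|\lambda_h|$ on $P$. In the interior of $P$ it exceeds every other $F_{P'}$, because $F_{P'}$ gives some $\lambda_h$ the wrong sign there. By Lemma C.2(a), $\sum_Pg_P\mathbf 1_P\in\mathcal T(2pJ,p)$.

Add the dense layer by Lemma C.2(b), and then add the constants. The result lies in $\mathcal T(2pJ+2D,\,p+D)$ and is within $C/(kK)$ of $f$. It has at most $k$ active and at most $k$ inactive units. Padding with large positive and negative constant pre-activations of weight zero places it in $\mathcal T(2k,k)$. ∎

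**Lemma C.2 (Combining layers).** *Work on a cube with affine pre-activations, or on the sphere with linear ones.*

*(a) Let $F_1,\dots,F_J$ be distinct pre-activations, and let $P_i$ be the set where $F_i$ is strictly the largest. If $g_i\in\mathcal T(m_i,k)$, then $\sum_ig_i\mathbf 1_{P_i}\in\mathcal T(\sum_im_i,\,k)$.*

*(b) Let $\lambda_1,\dots,\lambda_D$ be nonzero pre-activations and $v_1,\dots,v_D\in\mathbb R$. If $g\in\mathcal T(m,k)$, then $g+\sum_iv_i\mathbf 1[\lambda_i>0]\in\mathcal T(m+2D,\,k+D)$.*

*Proof.* Both operations are continuous in $L^2$, so we may assume that $g_i$ and $g$ are actual layers.

(a) Replace each pre-activation $\ell$ of $g_i$ by $F_i+\eta\ell$, keep its weight, and pool all the units. Fix $x\in P_i$. For small $\eta>0$, the units of $g_i$ rank above all others at $x$ and keep their original order. The output is then $g_i(x)$.

(b) Multiply the pre-activations of $g$ by $\eta$. Add units $\lambda_i$ and $-\lambda_i$ with weights $v_i$ and $0$. Fix $x$ at which no $\lambda_i$ vanishes. For small $\eta>0$, the $D$ positive new units rank first at $x$, followed by the old units in their original order. The output is then $g(x)+\sum_iv_i\mathbf 1[\lambda_i(x)>0]$.

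In both cases the outputs converge almost everywhere as $\eta\to0$. They are bounded by the sum of the absolute weights, so they also converge in $L^2$. ∎

## D Lower bounds

### Proof of Theorem 3.1

Choose a point where the gradient of $f$ is nonzero. After a rotation, parameterize a neighborhood of it by $(t,y)\mapsto(t,y,1)/\|(t,y,1)\|$ on a box $I\times B$, in such a way that $\partial_tf\ge c_0>0$. For $d=2$ the variable $y$ is absent. The uniform measure has density bounded below on this box. For fixed $y$, the variable $t$ traces an arc of a great circle.

Suppose that along such an arc the code is constant on each of $Q$ intervals $I_j$ that cover $I$ up to finitely many points. Then any readout $g$ satisfies
$$\int_I(f-g)^2\,dt\ge\frac{c_0^2}{12}\sum_j|I_j|^3\ge\frac{c_0^2|I|^3}{12Q^2}.$$
After integrating over $y$, it remains to bound $Q$ for each code.

*Dense.* On a great circle, a pre-activation with bias has the form $a\cos\theta+b\sin\theta+c$. It vanishes identically or at most twice. So $Q\le2m+1$.

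*LWTA.* Two pre-activations coincide on the arc or agree at most twice. The upper envelope of $b$ continuous functions, any two of which agree at most twice, has at most $2b-1$ pieces (Sharir and Agarwal, 1995). Discarding duplicates and summing over the blocks gives $Q\le2m+1$.

*Top-$k$.* Up to a common positive factor, the pre-activations are $a_jt+b_j$. Each winning set is determined by linear inequalities in $t$, so it occurs on an interval. Choose one $t$ for each winning set. Subtracting $j\eta$ from $b_j$, for small $\eta>0$, makes all these wins strict. Every winning set is then a $k$-set of the points $(a_j,\,b_j-j\eta)$. So $Q\le\kappa(m,k)$. ∎

### Proof of the lower bound in Theorem 4.1

A ReLU unit has at most one breakpoint, and an LWTA block of $b$ lines has at most $b-1$. So either layer has at most $m+1$ affine pieces.

Choose an interval $I$ on which $|f''|\ge c_0>0$. One piece meets $I$ in an interval of length $\ell\ge|I|/(m+1)$. The second difference of $f$ across that interval shows that no affine function approximates $f$ there with uniform error below $c_0\ell^2/16$. ∎
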